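\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\btheta}{{\boldsymbol\theta}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dW}{d_{W_2}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the gap between a template and the Wasserstein barycenter of its centered deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random probability measures obtained by deforming a fixed template with a random optimal transport map whose expectation is the identity. We ask how far the template can be from minimizing the Fr\'echet functional. In dimension $d\geq2$, a template supported on the closure of a connected open set is a barycenter of all such models if and only if its support is the whole space. For convex supports, the size of the error depends on the dimension. In the plane, the template is optimal up to a universal factor, without any regularity assumption. In dimension $d\geq3$ there is no such factor, even for the uniform measure on a cube or a ball. For compact supports and a bounded template density, the cost of the template is nevertheless at most a constant times the minimal cost to the power $2/3$, and no larger exponent is valid in all dimensions.
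\end{abstract}

\section{Introduction}

A random probability measure $\mu_\btheta$ on $\RR^d$ is often summarized by its Fr\'echet mean for the 2-Wasserstein distance $\dW$. This mean, also called the population barycenter, is a minimizer $\mu^*$ of
\[
J(\nu)=\frac12\,\EE\,\dW^2(\nu,\mu_\btheta)
\]
over the set $\PP_2(\RR^d)$ of probability measures with finite second moment \cite{AC,BK,LGL}. We write $J^*=\inf J$. The number $2J^*$ is the Fr\'echet variance of $\mu_\btheta$.

\subsection{Centered deformable models}

In a deformable model, the observations are push-forwards $\mu_\btheta=T_\btheta\#\mu_0$ of a template $\mu_0$, whose support we denote by $\Omega_0$. We consider models in which each $T_\theta=\nabla\phi_\theta$ is an optimal transport map, and which are \emph{centered}:
\begin{equation}\label{eq:centered}
\EE\,T_\btheta(y)=y\quad\text{for $\mu_0$-almost every }y.
\end{equation}
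The hope is that averaging the observations in the Wasserstein space recovers $\mu_0$.

Such models underlie the characterization of barycenters given by Bigot and Klein \cite{BK}. Starting from any reference measure $\mu_0$, they set $\bar T=\EE\,T_\btheta$ and assume that the maps $T_\theta\circ\bar T^{-1}$ are optimal. These maps form a centered model with template $\bar T\#\mu_0$, and Theorem~5.1 in \cite{BK} identifies this template with $\mu^*$.

That theorem has a further hypothesis: the potentials must average to $|y|^2/2$ on a ball containing the supports of all the measures. It is presented in \cite{BK} as a choice of additive constants, and the introduction of \cite{BK} states that centering alone gives $\mu^*=\mu_0$. This is true for $d=1$. In general, however, \eqref{eq:centered} says nothing about the potentials outside $\Omega_0$, and the deformations may send mass there. We are thus led to the following question.

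\begin{quote}
For which templates does centering force $J(\mu_0)=J^*$? For the others, how large can $J(\mu_0)$ be compared with $J^*$?
\end{quote}

The second part measures the bias of the barycenter as a substitute for the template, since by the triangle inequality
\begin{equation}\label{eq:bias}
\Big|\dW(\mu_0,\mu^*)-\sqrt{2J(\mu_0)}\Big|\leq\sqrt{2J^*}.
\end{equation}

\subsection{Main results of the paper}

Let $d\geq2$ and let $\Omega_0$ be the closure of a connected open set. Our first result (Theorem~\ref{theo:exact}) is that
\[
J(\mu_0)=J^*\ \text{ for every centered model}\quad\Longleftrightarrow\quad\Omega_0=\RR^d.
\]
When $\Omega_0\neq\RR^d$, two smooth deformations are enough to produce a counterexample. Theorem~5.1 in \cite{BK} is not affected, but its hypothesis on the potentials cannot be dropped for any compactly supported template of this kind.

Our main contribution concerns the size of the gap when $\Omega_0$ is convex. In the plane, every centered model satisfies
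\begin{equation}\label{eq:introplane}
J(\mu_0)\leq256\,J^*
\end{equation}
(Theorem~\ref{theo:plane}). Nothing is assumed on the density of the template, the smoothness of the maps or the number of deformations, and $\Omega_0$ may be unbounded. By \eqref{eq:bias}, the bias is then at most a universal multiple of the standard deviation of the data.

In dimension $d\geq3$ this is false. For every template with a continuous positive density on a closed convex set other than $\RR^d$, we show that
\begin{equation}\label{eq:introspace}
\sup\,\frac{J(\mu_0)}{J^*}=+\infty,
\end{equation}
where the supremum is over centered models made of smooth diffeomorphisms (Theorem~\ref{theo:lower}). Thus the observations can be arbitrarily closer to one another than to the template, although the deformations average to the identity.

A weaker control holds in all dimensions. If the template has a bounded density and a convex support, and all the measures live in a fixed ball, then
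\begin{equation}\label{eq:introholder}
J(\mu_0)\leq C\,(J^*)^{2/3}
\end{equation}
(Theorem~\ref{theo:upper}). Theorem~\ref{theo:lower} also shows that $2/3$ is the largest exponent for which this is true in every dimension. We do not determine the best constant in \eqref{eq:introplane}, nor the best exponent in a given dimension $d\geq3$.

\subsection{Related results in the literature}

Equation \eqref{eq:centered} is the first-order condition for minimizing $J$. Its solutions are called Karcher means in \cite{ZP}, and they are the fixed points of the iteration studied in \cite{ABCM,ZP}. Agueh and Carlier \cite[Proposition~3.8 and Remark~3.9]{AC} showed by duality that the condition is sufficient when it holds on all of $\RR^d$. Zemel and Panaretos \cite[Theorem~2]{ZP} obtained sufficiency when the Karcher mean and the data have regular positive densities on a common convex set. The implication $\Leftarrow$ above is therefore essentially known, and the starting point of Section~\ref{sec:basic} is the same duality argument.

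In the other direction, \'Alvarez-Esteban et al.\ \cite[Example~3.1]{ABCM} constructed four planar measures, each carried by three small discs, for which the iteration has more than one fixed point. So it is known that \eqref{eq:centered} is not sufficient in general. We are not aware of an earlier description of the templates for which it is sufficient, or of a study of the loss when it is not. For convex supports, our proof of Theorem~\ref{theo:exact} uses a phenomenon discovered by Drori \cite{Drori}: the usual lower bound on the Bregman divergence of a convex function with Lipschitz gradient can fail on a half-plane.

Some bounds on the loss follow from the quantitative stability of optimal maps. Indeed, if $\btheta'$ is an independent copy of $\btheta$, centering gives
\[
J(\mu_0)=\tfrac14\,\EE\,\|T_\btheta-T_{\btheta'}\|^2_{L^2(\mu_0)}.
\]
For densities bounded above and below on a convex body, the theorem of Delalande and M\'erigot \cite{DM} then yields \eqref{eq:introholder} with exponent $1/6$. For uniform densities, the preprint \cite{OAI} gives the stability exponent $1/3$ and shows that it is optimal. This yields \eqref{eq:introholder} with exponent $1/3$. Inequalities \eqref{eq:introplane} and \eqref{eq:introholder} are thus stronger than what a general stability estimate can provide.

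\subsection{Organisation of the paper}

Section~\ref{sec:basic} fixes the framework and proves an inequality on which all our upper bounds rest. Section~\ref{sec:exact} characterizes the templates that are always barycenters. Section~\ref{sec:plane} treats the plane, and Section~\ref{sec:space} higher dimensions. Section~\ref{sec:beyond} discusses other supports and some open questions.

\section{A basic inequality for convex supports}\label{sec:basic}

\subsection{Definitions and notation}

We write $|\cdot|$ and $\ip\cdot\cdot$ for the Euclidean norm and inner product, $I$ for the identity map or matrix, and $a_\pm=\max(\pm a,0)$. For a random vector $X$, we set $\|X\|=(\EE|X|^2)^{1/2}$.

\begin{defi}
A \emph{template} is an absolutely continuous measure $\mu_0\in\PP_2(\RR^d)$. A \emph{centered model} with template $\mu_0$ consists of a random element $\btheta$ of a standard Borel space and a jointly measurable family of lower semi-continuous (l.s.c.) convex functions $\phi_\theta:\RR^d\to(-\infty,+\infty]$, each finite and differentiable $\mu_0$-almost everywhere. The maps $T_\theta=\nabla\phi_\theta$ are required to satisfy $\EE\int|T_\btheta|^2d\mu_0<\infty$ and \eqref{eq:centered}.
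\end{defi}

By Brenier's theorem \cite{Brenier}, $T_\theta$ is the optimal map from $\mu_0$ to $\mu_\theta=T_\theta\#\mu_0$. Hence
\[
2J(\mu_0)=\EE\int|T_\btheta(y)-y|^2d\mu_0(y).
\]

In the rest of this section the model is centered and $\Omega_0$ is convex. The boundary of $\Omega_0$ is then $\mu_0$-negligible. Each $\phi_\theta$ is finite on $\inte\Omega_0$, because its domain is convex and has full $\mu_0$-measure. Let $G$ be the set of points $y\in\inte\Omega_0$ at which $\phi_\btheta$ is almost surely differentiable, with $T_\btheta(y)$ integrable and of mean $y$. By Fubini's theorem $\mu_0(G)=1$, so $G$ is dense in $\Omega_0$.

\subsection{The average of the potentials}

\begin{lem}\label{lem:potential}
The additive constants in the potentials can be chosen so that
\[
\EE\,\phi_\btheta(y)=\tfrac12|y|^2\ \text{ on }\inte\Omega_0,\qquad\EE\,\phi_\btheta(y)\leq\tfrac12|y|^2\ \text{ on }\Omega_0,
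\]
and $\EE|\phi_\btheta(y)|\leq C(1+|y|^2)$ on $\Omega_0$ for some constant $C$.
\end{lem}

\begin{proof}
Fix $a\in G$ and impose $\phi_\theta(a)=|a|^2/2$. For $y,y'\in G$, one has almost surely
\begin{equation}\label{eq:twosided}
\ip{T_\btheta(y)}{y'-y}\leq\phi_\btheta(y')-\phi_\btheta(y)\leq\ip{T_\btheta(y')}{y'-y}.
\end{equation}
Thus $\phi_\btheta(y)$ is integrable for $y\in G$. The function $\phi_\btheta$ is convex and lies above its tangent affine function $\ell_\btheta$ at $a$, which has integrable coefficients. Integrability therefore extends to the convex hull of $G$, which is $\inte\Omega_0$. On this set $\EE\,\phi_\btheta$ is finite and convex, hence continuous.

Let $g(y)=\EE\,\phi_\btheta(y)-|y|^2/2$. Taking expectations in \eqref{eq:twosided} gives $|g(y')-g(y)|\leq|y'-y|^2/2$ on $G$, and then on $\inte\Omega_0$ by continuity. So $g$ is constant there, equal to $g(a)=0$. The inequality at boundary points follows from lower semi-continuity and Fatou's lemma applied to $\phi_\btheta-\ell_\btheta\geq0$. The last bound follows from $|\phi_\btheta|\leq(\phi_\btheta-\ell_\btheta)+|\ell_\btheta|$.
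\end{proof}

\subsection{Comparison with an arbitrary measure}\label{sec:coupling}

Fix $\nu\in\PP_2(\RR^d)$. By measurable selection of optimal plans \cite[Corollary~5.22]{Villani} and gluing, there are random vectors $Y$, $X=T_\btheta(Y)$ and $Z$ such that, conditionally on $\btheta$, the law of $Y$ is $\mu_0$ and $(X,Z)$ is an optimal coupling of $\mu_\btheta$ and $\nu$. Each of $Y$ and $Z$ is independent of $\btheta$, although the pair $(Y,Z)$ need not be.

Let $P$ be the projection of $Z$ onto $\Omega_0$, and set
\[
N=Z-P,\qquad\sigma=\|X-Y\|=\sqrt{2J(\mu_0)},\qquad v=\|X-Z\|=\sqrt{2J(\nu)}.
\]
By convexity of $\Omega_0$,
\begin{equation}\label{eq:normal}
\ip N{P-y}\geq0\quad\text{for all }y\in\Omega_0.
\end{equation}
The next proposition says that, up to an error $v$, the displacement $X-Y$ is the outer normal vector $N$.

\begin{prop}\label{prop:basic}
One has
\begin{equation}\label{eq:basic}
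\|X-Y-N\|^2+2\,\EE\ip N{P-Y}\leq v^2.
\end{equation}
In particular,
\begin{equation}\label{eq:conseq}
\sigma\leq\|N\|+v,\qquad\|P-Y\|\leq2v,\qquad\EE\ip N{P-Y}\leq v^2/2.
\end{equation}
\end{prop}

\begin{proof}
Convexity gives $\ip X{P-Y}\leq\phi_\btheta(P)-\phi_\btheta(Y)$. Since each of $P$ and $Y$ is independent of $\btheta$, Lemma~\ref{lem:potential} yields
\[
\EE\ip X{P-Y}\leq\tfrac12\|P\|^2-\tfrac12\|Y\|^2=\EE\ip P{P-Y}-\tfrac12\|P-Y\|^2.
\]
As $X-P=(X-Z)+N$, this can be written
\[
2\,\EE\ip{X-Z}{P-Y}+\|P-Y\|^2+2\,\EE\ip N{P-Y}\leq0.
\]
Adding $v^2$ to both sides and using the identity $X-Y-N=(X-Z)+(P-Y)$ proves \eqref{eq:basic}. Both terms on the left of \eqref{eq:basic} are nonnegative, by \eqref{eq:normal}. The same identity and the triangle inequality then give \eqref{eq:conseq}.
\end{proof}

If $\nu$ is supported in $\Omega_0$, then $N=0$ and $J(\mu_0)\leq J(\nu)$. A measure can only do better than the template by putting mass outside $\Omega_0$.

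\section{Templates that are always barycenters}\label{sec:exact}

\begin{theo}\label{theo:exact}
Let $d\geq2$, and let $\mu_0$ be a template whose support $\Omega_0$ is the closure of a connected open set.
\begin{enumerate}
\item[(i)] If $\Omega_0=\RR^d$, then $J(\mu_0)=J^*$ for every centered model.
\item[(ii)] If $\Omega_0\neq\RR^d$, then $J(\mu_0)>J^*$ for some centered model made of two equally likely maps, both smooth and bi-Lipschitz on $\Omega_0$.
\end{enumerate}
\end{theo}

We first reduce (ii) to an inequality at two points. For a smooth function $F$, let
\[
B_F(y,y')=F(y)-F(y')-\ip{\nabla F(y')}{y-y'}.
\]

\begin{lem}\label{lem:criterion}
Let $\mu_0$ be as in Theorem~\ref{theo:exact}. Let $F$ be a smooth function on an open convex set $O\supset\Omega_0$, with $-I/2\leq D^2F\leq I/2$. Assume that $\nabla F$ coincides $\mu_0$-almost everywhere with the gradient of a l.s.c.\ convex function $\phi$, and that
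\begin{equation}\label{eq:violation}
B_F(y_0,y_1)<\tfrac12|\nabla F(y_0)-\nabla F(y_1)|^2\quad\text{for some }y_0,y_1\in\Omega_0.
\end{equation}
Then the conclusion of Theorem~\ref{theo:exact}(ii) holds.
\end{lem}

\begin{proof}
Add $\eta|y|^2/2$ to $F$ and to $\phi$, with $\eta\in(0,1/4)$ so small that \eqref{eq:violation} remains true. Set $T_1=2\nabla F$ and $T_2=2(I-\nabla F)$. These maps are smooth and Lipschitz, and their mean is $I$. They agree $\mu_0$-almost everywhere with the gradients of the strongly convex functions $2\phi$ and $|y|^2-2F$, the latter being extended from $O$ as a l.s.c.\ convex function. So they form a centered model. By continuity they are strongly monotone on $\Omega_0$, hence bi-Lipschitz.

Let $\mu_i=T_i\#\mu_0$. We have $J(\mu_0)=\frac18\int|T_1-T_2|^2d\mu_0$, while the midpoint of $\mu_1$ and $\mu_2$ shows that $J^*\leq\frac18\dW^2(\mu_1,\mu_2)$. It is therefore enough to prove that the coupling $(T_1,T_2)\#\mu_0$ is not optimal.

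If it were, its support would be cyclically monotone \cite[Theorem~5.10]{Villani}. For any points $z_0,\dots,z_n=z_0$ of $\Omega_0$, with $p_i=\nabla F(z_i)$, we would then have
\begin{equation}\label{eq:cycle}
0\geq\sum_{i=0}^{n-1}\ip{p_i}{(z_{i+1}-p_{i+1})-(z_i-p_i)}
=\sum_{i=0}^{n-1}\Big(\tfrac12|p_{i+1}-p_i|^2-B_F(z_{i+1},z_i)\Big).
\end{equation}
Take $z_0=z_n=y_1$ and $z_1=y_0$. The term $i=0$ on the right is positive by \eqref{eq:violation}, and each other term is at least $-|z_{i+1}-z_i|^2$. But $\sum_{i\geq1}|z_{i+1}-z_i|^2$ can be made arbitrarily small: in the connected open set, join a point close to $y_0$ to a point close to $y_1$ by a polygonal path, and subdivide it finely. This contradicts \eqref{eq:cycle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:exact}]
Part (i) is Proposition~\ref{prop:basic} with $N=0$. Part (ii) is invariant under similarities of $\RR^d$, and we distinguish two cases.

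\medskip\noindent
a) \emph{The support is not convex.} By Motzkin's theorem \cite[Section~1.2]{Schneider}, some point has two distinct nearest points $y_0,y_1$ in $\Omega_0$. We may thus assume that $\Omega_0\subset\{|y|\geq1\}$ and $|y_0|=|y_1|=1$. Put
\[
h(y)=|y|^2-1,\qquad F_0(y)=h(y)\,|y-y_1|^2+h(y)^2.
\]
For $|y|\geq1$ and $\xi\in\RR^d$,
\begin{align*}
\ip{D^2F_0(y)\xi}\xi&=2|y-y_1|^2|\xi|^2+8\ip y\xi\ip{y-y_1}\xi+8\ip y\xi^2+6h(y)|\xi|^2\\
&\geq2\big(\ip{y-y_1}\xi+2\ip y\xi\big)^2\geq0.
\end{align*}
Moreover, $F_0$ vanishes on the unit sphere and is nonnegative outside it. Hence $\tilde F_0=F_0\ind_{\{|y|\geq1\}}$ is convex along every line.

It remains to control the growth at infinity. Let $\chi$ be smooth, compactly supported and equal to $1$ on $\{|y|\leq4\}$. Let $\Gamma$ be a smooth convex function with bounded Hessian, which vanishes on $\{|y|\leq2\}$ and satisfies $D^2\Gamma\geq I$ on $\{|y|\geq3\}$. Set
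\[
F=\varepsilon(\chi F_0+A\Gamma),\qquad\phi=\varepsilon(\chi\tilde F_0+A\Gamma).
\]
For $A$ large, $\phi$ is convex on $\{|y|<4\}$ and has a nonnegative Hessian on $\{|y|>3\}$, so it is convex. For $\varepsilon>0$ small, $-I/2\leq D^2F\leq I/2$ on $O=\RR^d$. The two gradients agree on $\{|y|>1\}$, which has full $\mu_0$-measure. Finally,
\[
F(y_0)=F(y_1)=0,\qquad\nabla F(y_1)=0,\qquad\nabla F(y_0)=2\varepsilon|y_0-y_1|^2y_0\neq0.
\]
Thus $B_F(y_0,y_1)=0$, and \eqref{eq:violation} holds.

\medskip\noindent
b) \emph{The support is convex.} Let $s$ and $t$ be the first and last coordinates of $y$, and let $q=s/t$. On $O=\{t>2\}$, consider the $1$-homogeneous function
\[
F(y)=s\arctan q-\tfrac t2\log(1+q^2).
\]
In the variables $(s,t)$,
\[
\nabla F=\big(\arctan q,\ -\tfrac12\log(1+q^2)\big),\qquad
D^2F=\frac1{t(1+q^2)}\begin{pmatrix}1&-q\\-q&q^2\end{pmatrix}.
\]
So $0\leq D^2F\leq I/2$ on $O$, and we take for $\phi$ a l.s.c.\ convex extension of $F$. Choose $L$ such that $\lambda=\frac12\log(1+L^2)>8$, and let $y_0=(0,\dots,0,4)$ and $y_1=(4L,0,\dots,0,4)$. By homogeneity,
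\[
B_F(y_0,y_1)=F(y_0)-\ip{\nabla F(y_1)}{y_0}=4\lambda<\tfrac12\lambda^2\leq\tfrac12|\nabla F(y_0)-\nabla F(y_1)|^2.
\]

Since $\Omega_0\neq\RR^d$, it has a boundary point with a unique supporting hyperplane \cite[Section~2.2]{Schneider}. The dilates of $\inte\Omega_0$ about this point increase to an open half-space. After a similarity, we may therefore assume that $\{y_0,y_1\}\subset\Omega_0\subset\{t\geq3\}$, and Lemma~\ref{lem:criterion} applies.
\end{proof}

The function in b) is a smooth substitute for the piecewise quadratic example of \cite[Section~2]{Drori}.

When $\Omega_0$ is compact, the two deformed measures are absolutely continuous and compactly supported. The empirical barycenter of an independent sample then converges to the unique population barycenter \cite[Theorem~7.1]{BK}. In these models it is therefore an inconsistent estimator of the template.

\section{Templates supported on a convex subset of the plane}\label{sec:plane}

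In the plane, centering controls the supremum of a component of $T_\btheta$ over a set, and not only its value at each point. For a nonempty bounded open convex set $D\subset\Omega_0$ and a unit vector $e$, let
\[
M_\theta(D,e)=\sup\big\{\ip e{T_\theta(y)}:\ y\in D,\ \phi_\theta\text{ is differentiable at }y\big\}.
\]
By convexity, this is also the supremum of the difference quotients $(\phi_\theta(y+te)-\phi_\theta(y))/t$ over rational $y$ and rational $t>0$ with $y,y+te\in D$. This gives the measurability needed below.

\begin{lem}\label{lem:max}
Let $d=2$, let $\Omega_0$ be convex and let the model be centered. If $\ell$ is the length of the projection of $D$ onto the line orthogonal to $e$, then
\[
\EE\,M_\btheta(D,e)\leq\sup_{y\in D}\ip ey+\frac\ell2.
\]
\end{lem}

\begin{proof}
We may take $e=(0,1)$. Fix $a\in D\cap G$ and a compact convex polygon $\Pi\subset D$ with $a\in\inte\Pi$. Let $\psi$ be the convolution of $\phi_\btheta$ with a nonnegative even mollifier of small radius $\eta$. Near $\Pi$, the random function $\psi$ is smooth and convex, and Lemma~\ref{lem:potential} gives $\EE\,\nabla\psi(y)=y$ and $\EE\,D^2\psi(y)=I$. Since $2|\partial_{12}\psi|\leq\partial_{11}\psi+\partial_{22}\psi$ and $\partial_{12}\psi$ has mean zero,
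\begin{equation}\label{eq:mixed}
\EE\,(\partial_{12}\psi(y))_+=\EE\,(\partial_{12}\psi(y))_-\leq\tfrac12.
\end{equation}

The function $\partial_2\psi$ is nondecreasing along vertical lines, so its maximum over $\Pi$ is attained on the upper boundary of $\Pi$. This boundary is the graph of a concave function $h$ on an interval $[s_0,s_1]$ of length at most $\ell$. Let $s_*$ be a maximum point of $h$. The derivative of $s\mapsto\partial_2\psi(s,h(s))$ is $\partial_{12}\psi+h'\partial_{22}\psi$. Its second term is nonnegative to the left of $s_*$ and nonpositive to the right. Hence
\[
\max_\Pi\partial_2\psi\leq\partial_2\psi(s_*,h(s_*))+\int_{s_0}^{s_*}\big(\partial_{12}\psi(s,h(s))\big)_-ds+\int_{s_*}^{s_1}\big(\partial_{12}\psi(s,h(s))\big)_+ds.
\]
By \eqref{eq:mixed}, it follows that
\[
\EE\Big(\max_\Pi\partial_2\psi-\partial_2\psi(a)\Big)\leq\sup_{y\in D}\ip e{y-a}+\frac\ell2.
\]
The random variable on the left is nonnegative. As $\eta\to0$, $\nabla\psi$ converges to $T_\btheta$ at every point of $\Pi$ where $\phi_\btheta$ is differentiable. Fatou's lemma and $\EE\,T_\btheta(a)=a$ give the announced bound for $\EE\,M_\btheta(\inte\Pi,e)$. We conclude by monotone convergence, letting $\inte\Pi$ increase to $D$.
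\end{proof}

\begin{theo}\label{theo:plane}
Let $\mu_0$ be a template on $\RR^2$ with convex support. Then every centered model satisfies
\[
J(\mu_0)\leq256\,J^*.
\]
In particular, $\dW(\mu_0,\mu^*)\leq17\sqrt{2J^*}$ for every barycenter $\mu^*$.
\end{theo}

\begin{proof}
Fix $\nu\in\PP_2(\RR^2)$ and use the notation of Section~\ref{sec:coupling}. Set $r=|N|$ and $\varrho=\|N\|$. We have to show that $\sigma\leq16v$, and by \eqref{eq:conseq} it is enough to prove that $\varrho\leq15v$. The idea is to compare $T_\btheta(Y)$ with the value of $T_\btheta$ at a nearby point chosen without looking at $\btheta$.

\medskip\noindent
Step 1. Draw $Y'$ from the conditional law of $Y$ given $Z$, independently of $(\btheta,Y)$ given $Z$. Then $(Z,Y')$ has the same law as $(Z,Y)$, and the pair $(Z,Y')$ is independent of $\btheta$. Therefore $W=T_\btheta(Y')-Y'$ satisfies
\begin{equation}\label{eq:W}
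\EE(W\mid Z,Y')=0,\qquad\|W\|=\sigma.
\end{equation}
Consider the events $A=\{|Y-P|<r/2\}$ and $A'=\{|Y'-P|<r/2\}$. By \eqref{eq:conseq},
\begin{equation}\label{eq:far}
\|r\ind_{A^c}\|=\|r\ind_{(A')^c}\|\leq2\|Y-P\|\leq4v.
\end{equation}

\medskip\noindent
Step 2. On $\{r>0\}$, let $e=N/r$ and $D=\{y\in\inte\Omega_0:|y-P|<r/2\}$. Both depend on $Z$ only. Define
\[
S=r\,M_\btheta(D,e)-\ip N{T_\btheta(Y')}\quad\text{on }A',\qquad S=0\quad\text{elsewhere}.
\]
Almost surely, $Y$ and $Y'$ are points of $\inte\Omega_0$ at which $\phi_\btheta$ is differentiable. In particular $S\geq0$.

The set $D$ has diameter at most $r$, and $\ip ey\leq\ip eP$ on $D$ by \eqref{eq:normal}. Applying Lemma~\ref{lem:max} conditionally on $(Z,Y')$, and then \eqref{eq:normal} and \eqref{eq:conseq}, we get
\begin{equation}\label{eq:S}
\EE\,S\leq\EE\Big[\Big(\frac{r^2}2+\ip N{P-Y'}\Big)\ind_{A'}\Big]\leq\frac{\varrho^2}2+\frac{v^2}2.
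\end{equation}

\medskip\noindent
Step 3. On $A\cap A'$, the point $Y$ belongs to $D$, so that
\[
\ip NX\leq r\,M_\btheta(D,e)=\ip N{Y'}+\ip NW+S\leq\ip NP+\ip NW+S.
\]
Since $r^2=\ip N{Z-X}+\ip N{X-P}$, we obtain
\begin{equation}\label{eq:good}
\EE\big(r^2\ind_{A\cap A'}\big)\leq\varrho v+\EE\big(\ip NW\ind_{A\cap A'}\big)+\EE\,S.
\end{equation}
The left-hand side is at least $\varrho^2-32v^2$, by \eqref{eq:far}. Next, \eqref{eq:W} gives $\EE(\ip NW\ind_{A'})=0$, and therefore
\[
\EE\big(\ip NW\ind_{A\cap A'}\big)=-\EE\big(\ip NW\ind_{A^c\cap A'}\big)\leq4v\sigma\leq4v(\varrho+v).
\]
Inserting these bounds and \eqref{eq:S} in \eqref{eq:good} yields
\[
\varrho^2\leq10\,\varrho v+73\,v^2.
\]
Hence $\varrho\leq(5+\sqrt{98})\,v\leq15v$. As $\nu$ is arbitrary, the first claim is proved. The second follows from \eqref{eq:bias}.
\end{proof}

\begin{rem}
For Lipschitz deformations, a bound of this type is easy in any dimension. Suppose that $\Omega_0$ is convex and that $T_\theta$ has an $L_\theta$-Lipschitz version on $\Omega_0$, with $\|L_\btheta\|<\infty$. Then $\EE(T_\btheta(P)\mid Z)=P$, and since $L_\btheta$ is independent of $N$,
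\[
\|N\|^2=\EE\ip N{Z-X}+\EE\ip N{T_\btheta(Y)-T_\btheta(P)}\leq\|N\|\,\big(1+2\|L_\btheta\|\big)\,v.
\]
Thus $J(\mu_0)\leq4(1+\|L_\btheta\|)^2J^*$. Theorem~\ref{theo:plane} removes the dependence on $L_\btheta$ in the plane. We shall see that it cannot be removed when $d\geq3$.
\end{rem}

\section{Templates in higher dimensions}\label{sec:space}

\subsection{An upper bound}

\begin{theo}\label{theo:upper}
Let $\mu_0$ be a template on $\RR^d$ with a bounded density and a convex support contained in the ball $\Omega=\overline{B(0,R)}$. There is a constant $C$, depending only on $\Omega_0$, $R$ and the bound on the density, such that
\[
J(\mu_0)\leq C\,(J^*)^{2/3}
\]
for every centered model whose measures $\mu_\theta$ are supported in $\Omega$.
\end{theo}

\begin{proof}
Projecting $\nu$ onto $\Omega$ does not increase $J(\nu)$, so it is enough to consider measures $\nu$ supported in $\Omega$. In the notation of Section~\ref{sec:coupling}, we then have $|N|\leq2R$ and $v\leq2R$. For $m>0$, let $L$ be the event that $Y$ is within distance $m$ of $\partial\Omega_0$. Its probability is at most $Cm$.

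Outside $L$, the ball $B(Y,m)$ is contained in $\Omega_0$. So \eqref{eq:normal} gives $m|N|\leq\ip N{P-Y}$, and by \eqref{eq:conseq},
\begin{equation}\label{eq:deep}
\EE\big(|N|\ind_{L^c}\big)\leq\frac{v^2}{2m}.
\end{equation}

On $L$ we use the centering once more. Fix a ball $B(a,\rho)\subset\Omega_0$. By \eqref{eq:normal},
\[
\rho|N|\leq\ip N{P-a}=\ip N{P-Y}+\ip{N-(X-Y)}{Y-a}+\ip{X-Y}{Y-a}.
\]
Since $\EE(X\mid Y)=Y$, the last term has zero integral over $L$. Proposition~\ref{prop:basic} and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eq:shallow}
\rho\,\EE\big(|N|\ind_L\big)\leq\frac{v^2}2+2R\,v\sqrt{Cm}.
\end{equation}
Take $m=v^{2/3}$ in \eqref{eq:deep} and \eqref{eq:shallow}, or any $m$ if $v=0$. We get $\EE|N|\leq Cv^{4/3}$. Finally, by \eqref{eq:conseq},
\[
\sigma^2\leq2v^2+2\|N\|^2\leq2v^2+4R\,\EE|N|\leq Cv^{4/3}.\qedhere
\]
\end{proof}

\subsection{A parametric class of models with a large gap}

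Let
\[
\gamma_3=\frac{18}{19},\qquad\gamma_d=\frac{2d-2}{3d-5}\quad\text{for }d\geq4.
\]
Then $\gamma_d<1$ for all $d\geq3$, and $\gamma_d$ decreases to $2/3$ as $d\to\infty$. We call a centered model \emph{regular} if $\btheta$ is uniform on $(0,1)^{d-1}$ and each $T_\theta$ is smooth on a convex neighbourhood of $\Omega_0$, with $DT_\theta\geq I/2$ and $|T_\theta(y)-y|\leq1$. Such maps are diffeomorphisms onto their images.

\begin{theo}\label{theo:lower}
Let $d\geq3$.
\begin{enumerate}
\item[(i)] Let $\mu_0$ be uniform on $Q=[0,1]^d$. There is a sequence of regular centered models along which $J(\mu_0)>0$, $J(\mu_0)\to0$ and
\[
J^*\leq C_d\,J(\mu_0)^{1/\gamma_d}.
\]
Hence the exponent in Theorem~\ref{theo:upper} cannot exceed $\gamma_d$ in dimension $d$.
\item[(ii)] Let $\mu_0$ be a template with convex support $\Omega_0\neq\RR^d$, whose density is continuous and positive on $\Omega_0$. For every $\delta>0$, there is a regular centered model with $J^*<\delta J(\mu_0)$.
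\end{enumerate}
\end{theo}

Each deformation will expel, by a distance of order one, the mass contained in a periodic array of tiny regions along one face of the cube. The parameter $\theta$ shifts the array. A given point is rarely expelled, so centering costs little. On the other hand, all the deformations send the expelled mass to nearly the same places.

\begin{proof}
Let $k=d-1$ and write $y=(z,t)\in\RR^k\times\RR$. Let $w$ be the inverse of a large integer. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$. Hessians of non-smooth functions are taken in the sense of distributions.

\medskip\noindent
Step 1. \emph{A single bump.} If $d\geq4$, set
\[
m=w^{2k/(k-2)},\qquad U_1(y)=(m-t-|z|^2)_+,\qquad U_2=0.
\]
If $d=3$, set
\[
m=w^{18},\qquad b=w^8,\qquad U_1(y)=(m-t-b|z|)_+,\qquad U_2(y)=b|z|\,\chi(y/b),
\]
where $\chi\geq0$ is a fixed smooth function, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. We work on the half-space $H=\{t>-m\}$. For small $w$, both $U_1$ and $U_2$ vanish on $H\setminus B(0,w/4)$. We claim that $U=U_1+U_2$ satisfies, on $H$,
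\begin{equation}\label{eq:semi}
|U|+|\nabla U|\leq C,\qquad D^2U\geq-CI,
\end{equation}
with $C$ independent of $w$.

The first bound is clear. For $d\geq4$, the second holds because $U$ is the maximum of two functions with Hessian at least $-2I$. For $d=3$, the function $U_1$ vanishes on $H\setminus B(0,b/2)$, because $m/b=w^{10}$. On $H\cap B(0,b)$, the function $U=\max(m-t,b|z|)$ is convex. On $H\setminus B(0,b/2)$, it is the supremum, over unit vectors $e\in\RR^k$, of the functions $b\ip ez\chi(y/b)$, whose Hessians are bounded uniformly in $b$ and $e$. This proves \eqref{eq:semi}.

Let $\bar U_i(t)=w^{-k}\int_{\RR^k}U_i(z,t)\,dz$. We have $w^k=m^{(k-2)/2}$ for $d\geq4$, and $w^2b^2=m$ for $d=3$. A change of variables then gives
\begin{equation}\label{eq:mean}
\bar U_1(t)=c_d\,m^2\,(1-t/m)_+^{\alpha},
\end{equation}
where $c_d>0$, with $\alpha=1+k/2$ for $d\geq4$ and $\alpha=3$ for $d=3$. In both cases $\alpha>2$. For $d=3$, we also have $\bar U_2(t)=w^{-2}b^4\beta(t/b)$, where $\beta$ is a fixed smooth function with compact support. Hence $\bar U_1$, $\bar U_2$ and their first two derivatives are bounded on $\{t>-m\}$, uniformly in $w$.

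\medskip\noindent
Step 2. \emph{The model.} For $\theta\in[0,1]^k$, let
\[
u_{i,\theta}(z,t)=\sum_{j\in\mathbb Z^k}U_i(z-w\theta-wj,\,t).
\]
On $H$ the terms have disjoint supports, so $u_{1,\theta}+u_{2,\theta}$ satisfies \eqref{eq:semi}. If $\btheta$ is uniform, then $\EE\,u_{i,\btheta}=\bar U_i$. Fix a smooth nonzero function $\zeta\geq0$ with compact support in $(0,1)^k$, and set
\[
f_\theta=\zeta(z)\,\big(u_{1,\theta}+u_{2,\theta}-\bar U_1-\bar U_2\big).
\]
By the product rule, $f_\theta$ also satisfies bounds of the form \eqref{eq:semi}. We can thus fix $\varepsilon>0$, depending only on $d$, such that
\[
\phi_\theta(y)=\tfrac12|y|^2+\varepsilon f_\theta(y)
\]
satisfies $D^2\phi_\theta\geq I/2$ and $|\nabla\phi_\theta(y)-y|\leq1$ on $H$. We extend $\phi_\theta$ by continuity to $\overline H$ and by $+\infty$ elsewhere. Since $\EE f_\btheta=0$, this defines a centered model for the uniform measure $\mu_0$ on $Q$.

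\medskip\noindent
Step 3. \emph{The cost of the template.} Let $S_\theta=I+\varepsilon\zeta\nabla u_{1,\theta}$. We claim that
\begin{equation}\label{eq:rest}
\int_Q|T_\theta-S_\theta|^2dy\lesssim m^2w^2.
\end{equation}
Indeed, $u_{1,\theta}$, $\bar U_1$ and $|\bar U_1'|$ are $\lesssim m$ and vanish for $t\geq m$. Their contribution is $\lesssim m^3\leq m^2w^2$. When $d=3$, the functions $u_{2,\theta}$ and $|\nabla u_{2,\theta}|$ are $\lesssim b$, and they vanish on $Q$ outside a set of volume $\lesssim b^3/w^2$. Their contribution is $\lesssim b^5/w^2=m^2w^2$. By Jensen's inequality, the same is true for $\bar U_2$ and $\bar U_2'$.

Let $B_\theta=Q\cap\{u_{1,\theta}>0\}$. We have $\partial_tu_{1,\theta}=-1$ on $B_\theta$, and $\nabla u_{1,\theta}=0$ almost everywhere on $Q\setminus B_\theta$. Integrating $-\partial_tu_{1,\theta}$ over $Q$ and using \eqref{eq:mean} gives
\[
\mu_0(B_\theta)=\bar U_1(0)=c_d\,m^2.
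\]
By periodicity, this mass is shared equally among the columns $(wj+[0,w)^k)\times[0,1]$ of $Q$. So $\int_Q|S_\theta(y)-y|^2dy\asymp m^2$ for small $w$. Together with \eqref{eq:rest}, this gives
\begin{equation}\label{eq:cost}
J(\mu_0)\asymp m^2.
\end{equation}

\medskip\noindent
Step 4. \emph{A better competitor.} Let $\nu=S_0\#\mu_0$. Let $\tau_\theta$ be the map that adds $w\theta$ to $z$, modulo $w$ within each column. It preserves $\mu_0$, sends $B_0$ onto $B_\theta$, and satisfies $(\nabla u_{1,\theta})\circ\tau_\theta=\nabla u_{1,0}$, up to null sets. Given $Y$ uniform on $Q$, define $Y_\theta$ as follows:
\begin{itemize}
\item if $Y\in B_0$, let $Y_\theta=\tau_\theta(Y)$;
\item if $Y\in B_\theta\setminus B_0$, draw $Y_\theta$ uniformly from the part of $B_0\setminus B_\theta$ lying in the column of $Y$;
\item otherwise, let $Y_\theta=Y$.
\end{itemize}
The sets $B_\theta\setminus B_0$ and $B_0\setminus B_\theta$ have equal volumes in each column, so $Y_\theta$ is uniform on $Q$. In all three cases, $\nabla u_{1,\theta}(Y_\theta)=\nabla u_{1,0}(Y)$ almost surely. In the first two cases, $Y$ and $Y_\theta$ lie in the same column at heights at most $m\leq w$. Therefore
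\[
|S_\theta(Y_\theta)-S_0(Y)|\lesssim w\,\ind_{\{Y\in B_0\cup B_\theta\}},
\]
and $\dW^2(S_\theta\#\mu_0,\nu)\lesssim m^2w^2$. With \eqref{eq:rest} and the definition of $m$, we obtain
\begin{equation}\label{eq:better}
J^*\leq J(\nu)\lesssim m^2w^2=(m^2)^{1/\gamma_d}.
\end{equation}

\medskip\noindent
Step 5. \emph{Smoothing.} Convolve all the functions $f_\theta$ with the same nonnegative mollifier, of radius $\eta<m/2$, and replace $H$ by $\{t>-m/2\}$. This preserves the centering and the bounds on $\phi_\theta$ from Step~2, so the model becomes regular. The maps are uniformly bounded on $Q$ and converge almost everywhere as $\eta\to0$. Hence $J(\mu_0)$ and $J(\nu)$ converge, and \eqref{eq:cost} and \eqref{eq:better} still hold for $\eta$ small enough, depending on $w$. Letting $w\to0$ proves (i). Note also that, for small $\eta$, the maps equal the identity on $\{t\geq0\}\setminus Q$.

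\medskip\noindent
Step 6. \emph{Other templates.} Fix one of the regular models $(T_\theta)$ just constructed, whose functional $J_Q$ satisfies $J_Q^*<\delta J_Q(\mu_Q)$, where $\mu_Q$ is uniform on $Q$. Let $\mu_0$ now be as in (ii). After a rigid motion, $\Omega_0\subset\{t\geq0\}$ and the origin is a boundary point with a unique supporting hyperplane. For $h\in(0,1)$, the maps $y\mapsto hT_\theta(y/h)$ form a regular centered model for $\mu_0$. Let $J$ be its functional.

Let $\mu^h$ be the image under $y\mapsto y/h$ of $\mu_0$ conditioned on $hQ$, and let $J_h$ be the functional of the random measure $T_\btheta\#\mu^h$. The mass of $\mu_0$ outside $hQ$ is not moved by the deformations, and a competitor may leave it in place as well. Therefore
\[
J(\mu_0)=h^2\mu_0(hQ)\,J_h(\mu^h),\qquad J^*\leq h^2\mu_0(hQ)\,J_h^*.
\]
As $h\to0$, the sets $h^{-1}\inte\Omega_0$ increase to $\{t>0\}$. The density of $\mu_0$ is continuous and positive at the origin, so $\mu^h\to\mu_Q$ in total variation. Since the maps $T_\theta$ are uniformly bounded on $Q$, it follows that $J_h(\mu^h)\to J_Q(\mu_Q)$ and $\sup_\theta\dW(T_\theta\#\mu^h,T_\theta\#\mu_Q)\to0$. The latter gives $J_h^*\to J_Q^*$. Hence $J^*<\delta J(\mu_0)$ for small $h$.
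\end{proof}

\section{Beyond convex supports}\label{sec:beyond}

Theorem~\ref{theo:plane} needs some assumption on the support. Let $0<\varepsilon<1$, and let $\mu_0$ be uniform on four discs of radius $\eta$ centered at the points $c\in\{(\pm1,0),(0,\pm1)\}$. On the disc centered at $c$, set $T_\pm(y)=y\pm(1-\varepsilon)c^\perp$, where $c^\perp$ is the rotation of $c$ by a right angle. Let $\Lambda$ be the convex $\eta$-Lipschitz function equal to $|x|^2/2$ on $B(0,\eta)$. If $\eta/\varepsilon$ is small, the inverse of $T_\pm$ is the gradient of the convex function
\[
x\mapsto\max_c\big\{\ip xc+\Lambda(x-T_\pm(c))\big\}.
\]
So $T_+$ and $T_-$ are optimal and form a centered model. Since $|T_+(c)-T_-(c^\perp)|^2=2\varepsilon^2$, we have $J^*\leq\varepsilon^2/4$, whereas $J(\mu_0)=(1-\varepsilon)^2/2$.

It would be interesting to describe the planar supports for which $J(\mu_0)/J^*$ is bounded, and to decide whether connectedness is needed in Theorem~\ref{theo:exact}. For convex supports, two numbers remain to be determined. By Theorems~\ref{theo:exact} and~\ref{theo:plane}, the best constant in the plane lies in $(1,256]$. By Theorems~\ref{theo:upper} and~\ref{theo:lower}, the best exponent in a given dimension $d\geq3$ lies in $[2/3,\gamma_d]$.

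\end{document}
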